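# No Higher-Order Proximal Average: What ADMM with a Dual Reset Can Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex problems, SVRG-ADMM and ASVRG-ADMM reset the multiplier through a pseudo-inverse in every epoch. When the constraint matrix $A$ lacks full row rank, the reset discards a component $u$ of the multiplier. If $A$ has orthonormal columns, an epoch of length one then applies the exact proximity operator of a convex surrogate of the regularizer, namely its proximal average or composition, with error at most $\|u\|/2$. We ask whether $m$ proximal calls can produce the exact proximity operator of a more accurate surrogate. In high dimension they cannot. If $A$ has $d$ columns and $r=\dim\ker A^T$, every adaptive, piecewise smooth scheme whose output is always a proximity operator has worst-case error at least $(\frac12-\mathcal O(m/r+\sqrt{m/d}))\|u\|$. The obstruction is the symmetry of the Jacobian. Without that requirement, we construct a firmly nonexpansive scheme with error at most $\frac12\sin(\frac{\pi}{2m})\|u\|$.

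## Introduction

We study splitting methods for the problem

$$\min_{x\in\mathbb R^d} f(x)+h(Ax),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where the $f_i$ are smooth and convex, $A\in\mathbb R^{N\times d}$, and $h:\mathbb R^N\to\mathbb R$ is convex. The proximity operator $\operatorname{prox}_{th}(q)=\arg\min_y\, th(y)+\frac12\|y-q\|^2$ is available, but that of $h\circ A$ is not.

Liu, Shang, and Cheng (2017) solve (1) by ASVRG-ADMM, which adds momentum to the SVRG-ADMM of Zheng and Kwok (2016). In the strongly convex case, both methods rebuild the multiplier from the full gradient at the start of each epoch. Their linear rates assume that $A$ has full row rank, so that the reset recovers the optimal multiplier at the solution. However, the graph-guided problems in the experiments use a tall matrix $A=[\Gamma;I]$. For such a matrix, the reset deletes the component of the multiplier in $\ker A^T$.

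An epoch of length one still has a precise meaning in this setting. Its fixed points minimize $f$ plus a convex surrogate of $h\circ A$ (Proposition 1). For sums of regularizers, this surrogate is the *proximal average*. It is useful because its proximity operator is computed exactly. An accelerated proximal method can therefore run on it at an $\mathcal O(1/T^2)$ rate, with no multiplier and no accumulation of errors. The price is a bias.

Longer epochs approximate $\operatorname{prox}_{h\circ A}$ more closely, which raises the following question.

> *Can $m$ calls to the proximity operator of $h$, made without a stored multiplier, produce the exact proximity operator of a better convex surrogate?*

Our answer has three parts.

- We prove that $o(\min\{d,r\})$ calls asymptotically give no improvement over one call, even in the constant. The bound allows nonlinear updates, branching, adaptive step sizes and the use of function values.
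- The proof rests on a rigidity property. Whenever a scheme always returns a proximity operator, its Jacobian is affine in the Jacobians of the individual calls, after at most $m$ directions are removed.
- We show that firm nonexpansiveness causes no such barrier. An explicit scheme with sinusoidal penalties is firmly nonexpansive and has error $\mathcal O(1/m)$. Its bound is within a factor $\pi/2$ of the best possible for linear schemes.

**Table 1:** Worst-case error in approximating $\operatorname{prox}_{h\circ A}$, divided by the norm of the discarded multiplier.

| Scheme | Calls | Output map | Error |
|---|---|---|---|
| Proximal composition | $1$ | proximity operator | $\le\frac12$ |
| Any scheme (Theorem 1) | $m$ | proximity operator | $\ge\frac12-\mathcal O(m/r+\sqrt{m/d})$ |
| Algorithm 1 (Theorem 2) | $m$ | firmly nonexpansive | $\le\frac12\sin\frac{\pi}{2m}$ |
| Any linear scheme (Proposition 2) | $m$ | unrestricted | $\ge\frac1{2m}$ |

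## Related Work

For the constraint $Ax=y$, an epoch of strongly convex ASVRG-ADMM starts from $x_0=z_0=\tilde x$ and the reset multiplier $\lambda_0=-\frac1\beta(A^T)^\dagger\nabla f(\tilde x)$. With a variance reduced estimate $g_i$ of $\nabla f(x_{i-1})$, it performs

$$\begin{aligned}
y_i&=\operatorname{prox}_{h/\beta}(Az_{i-1}+\lambda_{i-1}),\\
z_i&=z_{i-1}-\tfrac{\eta}{\gamma\theta}\big(g_i+\beta A^T(Az_{i-1}-y_i+\lambda_{i-1})\big),\\
x_i&=(1-\theta)\tilde x+\theta z_i,\qquad \lambda_i=\lambda_{i-1}+Az_i-y_i
\end{aligned}\tag{2}$$

for $i=1,\dots,m$, and returns the average of the $x_i$.

Moreau (1965) proved that a map is a proximity operator if and only if it is the nonexpansive gradient of a convex function. Averages of proximity operators are therefore proximity operators. This fact underlies the proximal average (Bauschke et al. 2008), which Yu (2013) and Zhong and Kwok (2014) applied to learning with composite regularizers. More generally, $A^T\circ\operatorname{prox}_h\circ A$ is a proximity operator whenever $\|A\|_2\le1$ (Combettes 2018, Remark 3.10). The resulting proximal compositions and comixtures, and their errors, are studied by Combettes (2023) and Combettes and Cornejo (2024). All these constructions make their calls in parallel.

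Several sequential constructions are known to fail. Douglas–Rachford operators need not be proximity operators (Bauschke, Schaad, and Wang 2018), and cycles of periodic projections have no variational characterization (Baillon, Combettes, and Cominetti 2012). Combettes (2018, Example 3.5) observes that compositions are unlikely to preserve proximity operators, because products of symmetric matrices need not be symmetric. Adly, Bourdin, and Caubet (2019) exclude a class of exact formulas for the proximity operator of a sum. To our knowledge, no earlier work limits the *accuracy* of general schemes whose output is a proximity operator.

## Splitting Schemes without a Stored Multiplier

We assume that $A^TA=I_d$ and $N=d+r$ with $r\ge1$. Write $p_h=\operatorname{prox}_{h\circ A}$; other prescribed step sizes are handled by rescaling $h$. For each $v$, there is a vector $u\in\ker A^T$ with

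$$A\big(v-p_h(v)\big)+u\in\partial h\big(Ap_h(v)\big). \tag{3}$$

Let $u_h(v)$ be the one of least norm. This is the part of the multiplier that the reset discards. If $h$ is $G$-Lipschitz, then $\|u_h(v)\|\le G$.

### The One-Call Case

**Proposition 1.** *For $m=1$, the epoch (2) is the map*

$$\tilde x\mapsto\tilde x+\frac{\eta\beta}{\gamma}\Big(A^T\operatorname{prox}_{h/\beta}\big(A(\tilde x-\tfrac1\beta\nabla f(\tilde x))\big)-\tilde x\Big).$$

*Its fixed points are the minimizers of $f+\hat h$, where $\hat h$ is a closed convex function with $\operatorname{prox}_{\hat h/\beta}=A^T\circ\operatorname{prox}_{h/\beta}\circ A$.*

For any matrix of full column rank, such as $[\Gamma;I]$, the same fixed-point equation holds in the variable $(A^TA)^{1/2}x$.

### The Multi-Call Case

An *$m$-call scheme* receives $v\in\mathbb R^d$. For $i=1,\dots,m$, it computes $q_i\in\mathbb R^N$ and $t_i>0$ from $v$ and the earlier answers, and obtains

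$$y_i=\operatorname{prox}_{t_ih}(q_i),\qquad a_i=h(y_i).$$

From now on, $\lambda_i=(q_i-y_i)/t_i$ denotes the resulting subgradient. The scheme computes its output $\mathcal T_h(v)\in\mathbb R^d$ from $v$ and the *transcript* $\tau=(y_i,a_i)_{i\le m}$. We impose two conditions.

- **(R1)** Each query rule, and the output rule, is $C^1$ on an open set whose complement has Lebesgue measure zero.
- **(R2)** No call asks for a known answer: $q_i\ne y_j+t_i\lambda_j$ for $j<i$.

Every finite program made of real-analytic operations and sign tests satisfies (R1), because an analytic function on a connected open set vanishes either identically or on a null set. Such a program can enforce (R2) without changing its output, by reusing the known answer and spending the call elsewhere.

The model thus contains the batch epoch (2) applied to $f=\frac12\|\cdot-v\|^2$ from $\tilde x=v$. It also contains truncated splitting methods with preconditioning, momentum or line search, and unrolled networks with ReLU or analytic activations.

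A pair $(v,\tau)$ is *regular* if all rules are evaluated inside the open sets in (R1). A scheme is *$G$-proximal* if $\mathcal T_h$ is a proximity operator for every convex $G$-Lipschitz $h$. The surrogate may depend on $h$ in any way, and the scheme need not be able to evaluate it.

For our positive result we use the following scheme, whose penalties first rise and then fall.

---

**Algorithm 1:** Splitting with sinusoidal penalties

**Input:** $v$, $m$.

**Initialize:** $\alpha=\frac{\pi}{2m}$, $\;b_0=c_0=0\in\mathbb R^d$, $\;o_0=0\in\ker A^T$.

**For** $i=1,\dots,m$:

1. $\beta_i=\sin((2i-1)\alpha)/\sin\alpha$.
2. $q_i=\beta_i^{-1}\big[A(v-2\sin^2\!\alpha\;b_{i-1}+2\cos^2\!\alpha\;c_{i-1})-2o_{i-1}\big]$.
3. $y_i=\operatorname{prox}_{h/\beta_i}(q_i)$ and $x_i=A^Ty_i$.
4. $b_i=b_{i-1}+\beta_ix_i$, $\;c_i=\beta_ix_i-c_{i-1}$, $\;o_i=o_{i-1}+\beta_i(y_i-Ax_i)$.

**Output:** $\mathcal S_h(v)=\sin^2\!\alpha\;b_m$.

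---

For $m=1$, the output is $A^T\operatorname{prox}_h(Av)$.

## Convergence Analysis

Two lemmas drive the lower bound. The first describes the Jacobian of a proximal scheme.

**Lemma 1.** *Consider a $G$-proximal scheme. Let $(v,\tau)$ be a regular pair produced by a differentiable, strictly convex function whose gradients have norm below $G$. There is a polynomial map $P$ of symmetric $N\times N$ matrices $X=(X_1,\dots,X_m)$, determined by $(v,\tau)$, with the following properties.*

1. *If a convex $h$ produces $\tau$ at $v$ and is $C^2$ near each $y_i$, then $D\mathcal T_h(v)=P(X)$, where $X_i=(I+t_i\nabla^2h(y_i))^{-1}$.*
2. *If $0\preceq X_i\preceq I$ for all $i$, then $0\preceq P(X)\preceq I$.*
3. *There are an orthogonal projector $Q$ of rank at least $d-m$, matrices $K,W_i$ and scalars $\gamma_i$, all independent of $X$, such that*

$$QP(X)Q=K+\sum_{i=1}^m\gamma_iW_i^TX_iW_i. \tag{4}$$

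The second lemma identifies a quantity that affine expressions cannot predict. Choose coordinates with $A=[I_d;0]$. Let $2m<k\le\min\{r,d/2\}$ with $d-k=2l$ even, and put $\rho=k/d$. Write $y=(x,w,w')\in\mathbb R^d\times\mathbb R^k\times\mathbb R^{r-k}$.

Let $U=[U_0,U_+,U_-]$ be a Haar-distributed orthogonal $d\times d$ matrix, with blocks of $k$, $l$ and $l$ columns. Let $\Pi_U$ be the orthogonal projector onto the subspace $\{y:U_-^Tx=0,\ U_0^Tx=w\}$, and set $Z_U=U_0U_0^T-\rho I_d$. Matrices are paired by the trace inner product.

**Lemma 2.** *Fix $y_1,\dots,y_m\in\mathbb R^N$, and let $\mathcal G$ be the $\sigma$-field generated by $\Pi_Uy_1,\dots,\Pi_Uy_m$. Suppose that $Y$ is an affine function of $\Pi_U$ with $\mathcal G$-measurable coefficients, and that $0\preceq Y\preceq I_d$. Then*

$$\mathbb E[\langle Y,Z_U\rangle\mid\mathcal G]\ge-2m.$$

All proofs are collected in the Supplementary Material.

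### The Barrier for Proximal Schemes

**Theorem 1.** *Let $1\le k\le\min\{r,d/2\}$ be an integer with $d-k$ even, and suppose that*

$$0<\varepsilon<\varepsilon_0:=\frac12-\frac{k}{2d}-\frac{4m}{k}.$$

*For every $G$-proximal $m$-call scheme, there are a smooth convex $G$-Lipschitz function $h$ and points $v,v'$ such that*

$$\|\mathcal T_h(v)-p_h(v)\|>\varepsilon\|u_h(v)\|,\qquad \|\mathcal T_h(v')-p_h(v')\|>\frac{\varepsilon G}{2}\sqrt{\frac kd}.$$

Taking $k$ close to $\min\{r,\sqrt{md}\}$ gives $\varepsilon_0=\frac12-\mathcal O(m/r+\sqrt{m/d})$. One call already achieves $\frac12$, by Theorem 2 below, so this constant is sharp. The proof establishes both inequalities in mean square over a sphere. In particular, the first does not rely on inputs at which $u_h$ is unusually small.

**Corollary 1.** *Let $r\ge d/2$ and $m\le d/100$. For every $G$-proximal $m$-call scheme, there is a convex $G$-Lipschitz $h$ with*

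$$\sup_v\|\mathcal T_h(v)-p_h(v)\|>\frac G{20}.$$

*Moreover, every closed convex $\hat h$ with $\operatorname{prox}_{\hat h}=\mathcal T_h$ satisfies $\sup|\hat h-h\circ A|>G^2/800$.*

**Remark 1.** The barrier also applies to sums of two functions, the original setting of the proximal average. On $\mathbb R^{2d}$, take $A=[I_d;0]$ and the known function $g(x,w)=G\|w\|$. For $G$-Lipschitz $h$, (3) gives $\operatorname{prox}_{h+g}(Av)=Ap_h(v)$. If a program approximates $\operatorname{prox}_{h+g}$ by a proximity operator $\mathcal R_h$, then $A^T\circ\mathcal R_h\circ A$ is a proximal scheme. An error of at most $G/20$ therefore requires more than $d/100$ calls to $\operatorname{prox}_{th}$.

### Error of $\mathcal O(1/m)$ with Firm Nonexpansiveness

**Theorem 2.** *For every convex $h$ and all $v,v'$, Algorithm 1 satisfies*

$$\|\mathcal S_h(v)-\mathcal S_h(v')\|^2\le\langle\mathcal S_h(v)-\mathcal S_h(v'),v-v'\rangle, \tag{5}$$

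$$\|\mathcal S_h(v)-p_h(v')\|^2\le\langle\mathcal S_h(v)-p_h(v'),v-v'\rangle+\frac{\sin^2\alpha}{4}\|u_h(v')\|^2. \tag{6}$$

*In particular, $\|\mathcal S_h(v)-p_h(v)\|\le\frac12\sin(\frac\pi{2m})\|u_h(v)\|$.*

Inequality (5) says that $\mathcal S_h$ is firmly nonexpansive, or equivalently, that it is the resolvent of a maximal monotone operator. Accurate monotone surrogates of $\partial(h\circ A)$ thus cost a dimension-free number of calls, whereas accurate convex surrogates do not.

When $d=1$, every firmly nonexpansive map is a proximity operator. Some dependence on the dimension in Theorem 1 is therefore necessary.

Call a scheme *linear* if its step sizes are fixed and the following hold:

- $A^Tq_i$ and the output are fixed scalar combinations of $v$ and the earlier $A^Ty_j$.
- $(I-AA^T)q_i$ is a fixed scalar combination of the earlier $(I-AA^T)y_j$.

Algorithm 1 is linear. The classical polynomial method shows that its bound loses at most a factor $\pi/2$ within this class.

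**Proposition 2.** *If a linear $m$-call scheme satisfies $\|\mathcal T_h(v)-p_h(v)\|\le\varepsilon\|u_h(v)\|$ for all convex $h$ and all $v$, then $\varepsilon\ge1/(2m)$.*

### Linear Convergence

Theorem 2 lets us use Algorithm 1 inside a variance reduced method without storing a multiplier. We use loopless SVRG (Kovalev, Horváth, and Richtárik 2020). Start from $\tilde x^0=x^0$. At step $j$, draw $i$ uniformly from $\{1,\dots,n\}$ and set

$$x^{j+1}=\mathcal S_{\eta h}\Big(x^j-\eta\big[\nabla f_i(x^j)-\nabla f_i(\tilde x^j)+\nabla f(\tilde x^j)\big]\Big). \tag{7}$$

Independently, set $\tilde x^{j+1}=x^j$ with probability $1/n$, and $\tilde x^{j+1}=\tilde x^j$ otherwise.

**Theorem 3.** *Let each $f_i$ be convex and $L$-smooth, let $f$ be $\mu$-strongly convex, and set $\eta=1/(6L)$. Let $x^*$ solve (1). Choose $\lambda^*\in\partial h(Ax^*)$ with $A^T\lambda^*=-\nabla f(x^*)$, and put $u^*=(I-AA^T)\lambda^*$. There is a deterministic point $\hat x$ such that*

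$$\mathbb E\|x^j-\hat x\|^2\le\Big(1+\frac n9\Big)\Big(1-\min\Big\{\frac{\mu}{6L},\frac1{2n}\Big\}\Big)^j\|x^0-\hat x\|^2,$$

$$\|\hat x-x^*\|\le\frac{\pi\|u^*\|}{4m\sqrt{6L\mu}}.$$

The bias bound decreases as $1/m$, while the step size and the rate per gradient step stay fixed.

### Connections to Related Work

An $\mathcal O(1/m)$ error in distance is already attained by splitting methods with varying step sizes (Chambolle and Pock 2011; Davis and Yin 2017). The new feature of Theorem 2 is that the entire truncated map is firmly nonexpansive.

Jacobian symmetry has been used to test whether particular denoisers come from a regularizer (Reehorst and Schniter 2019). Lemma 1 derives its consequences for all schemes satisfying (R1) and (R2). It is similar in spirit to Ryu's (2020) characterization of Douglas–Rachford splitting, which concerns linear combinations of resolvent calls. Conditioning a rotation-invariant matrix on matrix-vector products, as in Lemma 2, is an established lower-bound technique (Braverman et al. 2020).

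## Conclusions

With a dual reset and a tall matrix, one ADMM step applies a proximal composition. At a prescribed step size, this construction is asymptotically optimal among piecewise smooth black-box schemes that return a proximity operator with $o(\min\{d,r\})$ calls. Additional calls do help if the output only has to be firmly nonexpansive. Our lower bound does not address methods that exploit the formula of a particular regularizer. We also leave open how many calls suffice for an accurate convex surrogate once $m$ exceeds the dimension.

---

# Supplementary Material

## Proof of Proposition 1

Here $g_1=\nabla f(\tilde x)$ and $(A^T)^\dagger=A$. Hence $g_1+\beta A^T\lambda_0=0$, and (2) gives

$$y_1=\operatorname{prox}_{h/\beta}\big(A(\tilde x-\nabla f(\tilde x)/\beta)\big),\qquad x_1=\tilde x+\frac{\eta\beta}{\gamma}(A^Ty_1-\tilde x).$$

The function $\hat h$ exists by Moreau's characterization. The fixed-point equation $\tilde x=\operatorname{prox}_{\hat h/\beta}(\tilde x-\nabla f(\tilde x)/\beta)$ is the optimality condition for $f+\hat h$. ∎

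## Proof of Lemma 1

We need a known fact about locally linearly dependent operators (see Brešar and Šemrl 1999), and include its short proof.

**Property 1.** *Let $E,F$ be nonzero matrices such that $Ez$ and $Fz$ are linearly dependent for every $z$. Then $E$ and $F$ are proportional, or they have the same one-dimensional range.*

*Proof.* If both have rank one, evaluate them at a vector outside both kernels. Otherwise, by symmetry, assume that $E$ has rank at least two. Polarizing $Ez\wedge Fz=0$ gives $Ez\wedge Fz'+Ez'\wedge Fz=0$.

If $Ez$ and $Ez'$ are independent, write $Fz=cEz$ and $Fz'=c'Ez'$. The polarized identity forces $c=c'$. Every nonzero $Ez''$ is independent of $Ez$ or of $Ez'$, so $Fz''=cEz''$ as well. Such vectors $z''$ are dense, and hence $F=cE$. ∎

**Part 1.** By regularity and the implicit function theorem, the answers and the output are $C^1$ functions of the input near $v$. Differentiating $y_i+t_i\nabla h(y_i)=q_i$ and $a_i=h(y_i)$ gives

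$$dy_i=X_i(dq_i-\lambda_i\,dt_i),\qquad da_i=\lambda_i^Tdy_i.$$

The Jacobians $J_i=Dy_i(v)$ therefore satisfy

$$J_i=X_i\Big(B_i+\sum_{j<i}C_{ij}J_j\Big),\qquad D\mathcal T_h(v)=B_0+\sum_iD_iJ_i, \tag{8}$$

where $B_i,C_{ij},D_i$ depend only on $(v,\tau)$. This recursion defines $P$.

**Part 2.** We show that the Hessians at the $y_i$ can be changed independently without changing the transcript.

The function that produced $\tau$ is differentiable. Thus $y_i=y_j$ would imply $\lambda_i=\lambda_j$, contrary to (R2). The $y_i$ are therefore distinct, and strict convexity gives

$$a_j>a_i+\langle\lambda_i,y_j-y_i\rangle\qquad(i\ne j).$$

Given any positive definite matrices $H_1,\dots,H_m$, define

$$h^\delta(y)=\max_i\Big\{a_i+\langle\lambda_i,y-y_i\rangle+\delta\sqrt{\delta^2+(y-y_i)^TH_i(y-y_i)}-\delta^2\Big\}.$$

For small $\delta>0$, this convex function is $G$-Lipschitz, and only its $i$-th term is active near $y_i$. Its value, gradient and Hessian at $y_i$ are $a_i$, $\lambda_i$ and $H_i$. By induction on the calls, it produces $\tau$ at $v$.

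Since $\mathcal T_{h^\delta}$ is a proximity operator, its Jacobian is symmetric and lies between $0$ and $I$. The matrices $(I+t_iH_i)^{-1}$ range over all $0\prec X_i\prec I$, so Part 2 follows by continuity. Because $P$ is polynomial, $P(X)$ is also symmetric for all symmetric $X_i$.

**Part 3.** By (8), the derivative of $P$ with respect to $X_i$, in a symmetric direction $\Delta$, has the form

$$\partial_iP(X)[\Delta]=E_i(X_{i+1},\dots,X_m)\,\Delta\,F_i(X_1,\dots,X_{i-1})^T.$$

This matrix is symmetric. Taking $\Delta=zz^T$ shows that $E_iz$ and $F_iz$ are dependent for every $z$. The two factors involve disjoint variables, so Property 1 applies to *any* nonzero value of $E_i$ paired with *any* nonzero value of $F_i$.

If either factor vanishes identically, then $\partial_iP=0$. Otherwise, fix a nonzero value $\bar F_i$ of $F_i$. There are two cases.

- **(a)** The range of $\bar F_i$ is a line $\mathbb Re_i$. Every value of $E_i$ has range in that line, and consequently so does every value of $F_i$. Thus $\partial_iP(X)[\Delta]\in\mathbb R\,e_ie_i^T$.
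- **(b)** The rank of $\bar F_i$ is at least two. Every value of $E_i$ is a multiple of $\bar F_i$, and consequently so is every value of $F_i$. Thus $\partial_iP(X)[\Delta]=\gamma_i(X)\bar F_i\Delta\bar F_i^T$ for a scalar polynomial $\gamma_i$.

In every case, for fixed $j$ and $\Delta'$, the matrix $\partial_jP(X)[\Delta']$ stays in one fixed line as $X$ varies. So do its derivatives. For an index $i$ of type (b), equality of mixed derivatives shows that

$$\big(\partial_j\gamma_i(X)[\Delta']\big)\,\bar F_i\Delta\bar F_i^T$$

lies in this line for every $\Delta$. The matrices $\bar F_i\Delta\bar F_i^T$ span a space of dimension at least three, so the scalar factor is zero. This holds for all $j$ and $\Delta'$, and therefore $\gamma_i$ is constant.

Let $Q$ project onto the orthogonal complement of the vectors $e_i$ of type (a). Put $W_i=\bar F_i^TQ$ for type (b), and $\gamma_i=0$, $W_i=0$ for the other indices. All derivatives of $QP(X)Q-\sum_i\gamma_iW_i^TX_iW_i$ vanish, which proves (4). ∎

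## Proof of Lemma 2

The projector has the form

$$2\Pi_U-I=\begin{pmatrix}U_+U_+^T-U_-U_-^T&U_0&0\\U_0^T&0&0\\0&0&I\end{pmatrix}. \tag{9}$$

Write $y_i=(x_i,w_i,w_i')$. We reveal information about $U$ in two stages. First reveal all the vectors $U^Tx_i$. As measurable functions of these vectors, choose:

- a subspace $\mathcal F_0\subset\mathbb R^k$ of dimension $2m$ containing all $U_0^Tx_i$ and $w_i$;
- subspaces $\mathcal F_\pm\subset\mathbb R^l$ of dimension $m$ containing all $U_\pm^Tx_i$.

Then reveal the restriction of $U$ to $\mathcal F=\mathcal F_0\oplus\mathcal F_+\oplus\mathcal F_-$. Let $\mathcal G'$ be the resulting $\sigma$-field. By (9), it contains $\mathcal G$. Given $\mathcal G'$, the restriction of $U$ to $\mathcal F^\perp$ is a uniformly random isometry onto $(U\mathcal F)^\perp$.

Choose a $\mathcal G'$-measurable orthogonal involution $R$ as follows. It is the identity on $\mathcal F$, it negates $\mathbb R^k\ominus\mathcal F_0$, and it exchanges $\mathbb R^l\ominus\mathcal F_+$ with $\mathbb R^l\ominus\mathcal F_-$.

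The map $U\mapsto UR$ preserves the conditional law and leaves $Z_U$ unchanged. By (9), $\Pi_U+\Pi_{UR}$ is determined by $\mathcal G'$. Since $Y$ is affine in $\Pi_U$, the matrix $\bar Y=\frac12(Y(U)+Y(UR))$ is $\mathcal G'$-measurable. It lies between $0$ and $I$, and

$$\mathbb E[\langle Y,Z_U\rangle\mid\mathcal G']=\big\langle\bar Y,\mathbb E[Z_U\mid\mathcal G']\big\rangle.$$

The matrix $\mathbb E[Z_U\mid\mathcal G']$ has trace zero. Its eigenvalues on $U\mathcal F_0$, $U(\mathcal F_+\oplus\mathcal F_-)$ and $(U\mathcal F)^\perp$ are, respectively,

$$1-\rho,\qquad-\rho,\qquad\frac{k-2m}{d-4m}-\rho.$$

The last is nonpositive because $k\le d/2$. The positive part therefore has trace at most $2m$, and so does the negative part. Hence the inner product is at least $-2m$. Taking the conditional expectation given $\mathcal G$ finishes the argument. ∎

## Proof of Theorem 1

The assumption $\varepsilon_0>0$ implies $k>8m$, so Lemma 2 applies. Replacing $\mathcal T_h(v)$ by $c^{-1}\mathcal T_{c^2h(\cdot/c)}(cv)$ with $c=G/2$, we may assume that $G=2$.

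**The hard functions.** For $0<s<1/2$, put

$$M_U=I-(1-s)\Pi_U,\qquad \omega(y)=\sqrt{s+y^TM_Uy},\qquad h_U=\sqrt2\,\omega.$$

Then $\|\nabla h_U\|<\sqrt2$. Since $M_Uyy^TM_U\preceq(y^TM_Uy)M_U$, we also have

$$\nabla^2h_U(y)=\sqrt2\Big(\frac{M_U}{\omega}-\frac{M_Uyy^TM_U}{\omega^3}\Big)\succeq\frac{s^2}{(1+\|y\|^2)^{3/2}}I. \tag{10}$$

A scheme could test for the exact algebraic form of $h_U$, so we add a small perturbation. Consider the finite-dimensional space of functions $\xi(y)=\psi(y)e^{-\|y\|^2}$, where $\psi$ is a polynomial of degree at most $2m$. This space interpolates arbitrary values and gradients at any $m$ or fewer distinct points. To see this, multiply the polynomials $\prod_{j\ne i}\|y-y_j\|^2$ by affine functions.

By (10), there is an open ball $\Xi$ around zero in this space such that, for all $\xi\in\Xi$, all $U$ and all $y$,

$$|\xi|\le s,\qquad\|\nabla\xi\|\le s,\qquad-s\nabla^2h_U\preceq\nabla^2\xi\preceq s\nabla^2h_U. \tag{11}$$

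Each $h=h_U+\xi$ is smooth and strictly convex, with $\|\nabla h\|<2$.

Independently, draw $U$ from Haar measure, $\xi$ uniformly from $\Xi$, and $v$ uniformly from the unit ball. Below, $o(1)$ denotes a quantity that tends to zero as $s\to0$, uniformly in all random variables, with $m,d,r,k$ fixed.

**Lemma 3.** *Almost surely, $(v,\tau)$ is regular. Given $(v,\tau)$, the law of $U$ is within $o(1)$ in total variation of a law whose Haar density is a function of $(\Pi_Uy_i)_{i\le m}$.*

*Proof.* We use the change of variables behind the Kac–Rice formula. Fix $U$, and regard $q_i,t_i,\lambda_i$ as functions of $(v,\tau)$. The transcript equals $\tau$ exactly when

$$\Phi(v,\tau,\xi):=\big(\nabla h(y_i)-\lambda_i,\;h(y_i)-a_i\big)_{i\le m}=0.$$

Wherever the query rules are $C^1$, the matrix $\partial_\tau\Phi$ is block triangular, with

$$|\det\partial_\tau\Phi|=\prod_i\det\big(t_i^{-1}I+\nabla^2h(y_i)\big)>0. \tag{12}$$

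The derivative $\partial_\xi\Phi$ is the linear map $\Lambda:\xi\mapsto(\nabla\xi(y_i),\xi(y_i))_i$. It depends only on $\tau$, and it is onto because the $y_i$ are distinct by (R2). The same statements hold for every initial segment of the transcript.

We prove regularity by induction. The first query rule is evaluated in its open set of smoothness for an open, full-measure set of $(v,\xi)$. Suppose that this holds for the first $i$ rules. On that set, the map from $(v,\xi)$ to $v$ and the first $i$ answers is a $C^1$ submersion. Preimages of null sets under a submersion are null. By (R1), the claim then holds for the next rule, and eventually for the output rule.

For fixed $v$, the normal Jacobian of $\xi\mapsto\tau$ is $\sqrt{\det(\Lambda\Lambda^T)}/|\det\partial_\tau\Phi|$. By the coarea formula, the conditional Haar density of $U$ given $(v,\tau)$ is proportional to

$$\int_{\{\xi\in\Xi\,:\,\Phi(v,\tau,\xi)=0\}}\ \prod_i\det\big(t_i^{-1}I+\nabla^2h(y_i)\big)\,d\xi, \tag{13}$$

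where $d\xi$ is Euclidean volume on the affine slice.

By (11), the integrand is between $(1-s)^{mN}$ and $(1+s)^{mN}$ times its value with $h_U$ in place of $h$. After this replacement, (13) depends on $U$ only through the vectors $\Pi_Uy_i$. Indeed, those vectors determine $h_U(y_i)$ and $\nabla h_U(y_i)$, and hence the slice. By (10), they also determine the spectrum of $\nabla^2h_U(y_i)$, since $\Pi_U$ has fixed rank. Normalizing the two densities proves the claim. ∎

**The average Jacobian.** Condition on $(v,\tau)$, and take $P$ and $Q$ from Lemma 1. Set

$$X_i=(I+t_i\nabla^2h(y_i))^{-1},\qquad X_i^0=(I+t_i\nabla^2h_U(y_i))^{-1},\qquad Y=QP(X^0)Q.$$

By (11), $\|X_i-X_i^0\|_2\le s/(1-s)\le2s$, whatever the value of $t_i$.

The affine map (4) takes values between $0$ and $I$ whenever $\max_i\|X_i-\frac12I\|_2\le\frac12$. Comparing opposite points of this ball shows that its linear part has norm at most one, with respect to the largest spectral norm of its arguments. Hence $\|QP(X)Q-Y\|_2\le2s$.

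The matrix $P(X)-QP(X)Q$ has rank at most $2m$. Its norm is at most one, as it is a difference of two matrices between $0$ and $I$. Since $\|Z_U\|_2\le1$, we obtain

$$\langle D\mathcal T_h(v),Z_U\rangle\ge\langle Y,Z_U\rangle-2m-2sd. \tag{14}$$

By (10) and the Sherman–Morrison formula, $X_i^0$ is a linear combination of $I$, $\Pi_U$ and a matrix $zz^T$ with $z\in\operatorname{span}\{y_i,\Pi_Uy_i\}$. Both $z$ and the coefficients are determined by $t_i$, $y_i$ and $\Pi_Uy_i$. Thus $Y$ satisfies the assumptions of Lemma 2.

The bound in Lemma 2 is conditional on the vectors $\Pi_Uy_i$, so it survives reweighting by any density that is a function of them. Lemma 3 and (14) now give

$$\mathbb E\langle D\mathcal T_h(v),Z_U\rangle\ge-4m-o(1).$$

For each $s$, we may therefore fix $U$ and $\xi$ such that

$$\mathbb E_{\rm ball}\langle D\mathcal T_h(v),Z_U\rangle\ge-4m-o(1). \tag{15}$$

**From the Jacobian to the error.** The map $\mathcal T_h$ is Lipschitz. The divergence theorem for the field $Z_U\mathcal T_h$ gives

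$$\mathbb E_{\rm sphere}\langle\mathcal T_h(v),Z_Uv\rangle=\frac1d\,\mathbb E_{\rm ball}\langle D\mathcal T_h(v),Z_U\rangle,$$

where the left average is over the unit sphere. Direct computation gives

$$\mathbb E_{\rm sphere}\langle U_+U_+^Tv,Z_Uv\rangle=-\frac{\rho(1-\rho)}2,\qquad\mathbb E_{\rm sphere}\|Z_Uv\|^2=\rho(1-\rho)\le\rho.$$

Together with (15) and the Cauchy–Schwarz inequality, these identities yield

$$\Big(\mathbb E_{\rm sphere}\|\mathcal T_h(v)-U_+U_+^Tv\|^2\Big)^{1/2}\ge\frac1{\sqrt\rho}\Big(\frac{\rho(1-\rho)}2-\frac{4m}d\Big)-o(1)=\sqrt\rho\,\varepsilon_0-o(1). \tag{16}$$

**The exact solution.** As $s\to0$, the difference between $h$ and $\bar h_U(y)=\sqrt2\|(I-\Pi_U)y\|$ tends to zero uniformly on bounded sets. For $\|v\|=1$, consider the optimality conditions

$$\lambda\in\partial\bar h_U(Ax),\qquad A^T\lambda=v-x.$$

They are satisfied by

$$x=U_+U_+^Tv,\qquad\lambda=(v-x,\,-U_0^Tv,\,0),$$

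because $\Pi_UAx=Ax$, $\Pi_U\lambda=0$ and $\|\lambda\|^2=\|U_-^Tv\|^2+2\|U_0^Tv\|^2\le2$.

This pair is unique. Strong convexity determines $x$. All subgradients of $\bar h_U$ lie in $\ker\Pi_U=\{(U_-a+U_0b,-b,0)\}$, on which $A^T$ is injective, and this determines $\lambda$.

The pairs $(p_h(v),\nabla h(Ap_h(v)))$ are uniformly bounded, and the subgradient inequality passes to limits. By compactness in $(U,v)$ and uniqueness,

$$p_h(v)=U_+U_+^Tv+o(1),\qquad\|u_h(v)\|=\|U_0^Tv\|+o(1).$$

With (16), this gives

$$\mathbb E_{\rm sphere}\|\mathcal T_h(v)-p_h(v)\|^2\ge\rho\varepsilon_0^2-o(1),\qquad\mathbb E_{\rm sphere}\|u_h(v)\|^2=\rho+o(1).$$

Since $\varepsilon<\varepsilon_0$, both assertions hold for sufficiently small $s$. Undoing the scaling multiplies all lengths by $G/2$. ∎

## Proof of Corollary 1

Choose an integer $k\in[d/2-2,d/2]$ with $d-k$ even. Since $d\ge100$, we have $k\ge0.48d$ and $\varepsilon_0\ge\frac14-\frac1{12}=\frac16$. The first claim follows from Theorem 1 and $\sqrt{0.48}/12>1/20$.

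For the second, let $x=p_h(v)$ and $\hat x=\operatorname{prox}_{\hat h}(v)$. Adding the strong convexity inequalities of the two proximal problems gives

$$\|x-\hat x\|^2\le\big(h(A\hat x)-\hat h(\hat x)\big)+\big(\hat h(x)-h(Ax)\big)\le2\sup|\hat h-h\circ A|.$$

The first claim then implies the second. ∎

## Proof of Theorem 2

For the analysis, allow any initial value $o_0\in\ker A^T$. The subgradient $\lambda_i=\beta_i(q_i-y_i)\in\partial h(y_i)$ equals

$$\lambda_i=A\big[v-\sin^2\!\alpha\,(b_i+b_{i-1})-\cos^2\!\alpha\,(c_i-c_{i-1})\big]-(o_i+o_{i-1}). \tag{17}$$

Consider two runs, and let $\delta$ denote the difference between corresponding quantities. The updates give

$$\beta_iA^Ty_i=b_i-b_{i-1}=c_i+c_{i-1},\qquad\beta_i(I-AA^T)y_i=o_i-o_{i-1}.$$

Monotonicity of $\partial h$ and telescoping therefore yield

$$0\le\sum_{i=1}^m\beta_i\langle\delta y_i,\delta\lambda_i\rangle=\langle\delta b_m,\delta v\rangle-\sin^2\!\alpha\,\|\delta b_m\|^2-\cos^2\!\alpha\,\|\delta c_m\|^2-\|\delta o_m\|^2+\|\delta o_0\|^2.$$

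Multiplying by $\sin^2\alpha$, we find that the outputs satisfy

$$\|\delta\mathcal S\|^2\le\langle\delta\mathcal S,\delta v\rangle+\sin^2\!\alpha\,\|\delta o_0\|^2. \tag{18}$$

Two runs with $o_0=0$ give (5).

For (6), put $x=p_h(v')$ and $u=u_h(v')$. We claim that the run with input $v'$ and $o_0=-u/2$ is

$$y_i=Ax,\qquad o_i=-\frac u2,\qquad b_i=\frac{\sin^2(i\alpha)}{\sin^2\alpha}\,x,\qquad c_i=\frac{\sin(2i\alpha)}{\sin2\alpha}\,x.$$

When $m=1$, we have $\cos\alpha=0$, and the $c_i$ can be ignored.

The sum-to-product identities show that these sequences satisfy Step 4. They also give

$$\sin^2\!\alpha\,(b_i+b_{i-1})=\big[1-\cos\alpha\cos((2i-1)\alpha)\big]x,$$

$$\cos^2\!\alpha\,(c_i-c_{i-1})=\cos\alpha\cos((2i-1)\alpha)\,x.$$

The right side of (17) is thus $A(v'-x)+u$, which belongs to $\partial h(Ax)$ by (3). This verifies each proximal step and proves the claim.

Since $m\alpha=\pi/2$, the output of this run is $x$. Comparing it with the ordinary run at $v$ in (18) proves (6). ∎

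## Proof of Proposition 2

Take $A=[I_d;0]$ and let $v$ be the first coordinate vector. Let $x$ and $w$ denote the first coordinates in $\operatorname{range}A$ and $\ker A^T$. For $0\le\phi\le\pi/2$, set

$$h=C\,|w\cos\phi-x\sin\phi|.$$

The run stays in the $(x,w)$-plane. For large $C$, every call returns the projection of its query onto the line spanned by $(\cos\phi,\sin\phi)$. By induction,

$$y_i=\cos\phi\;\psi_i(\cos^2\phi)\,(\cos\phi,\sin\phi),$$

where $\psi_i$ is a polynomial of degree at most $i-1$ that does not depend on $\phi$. The output is therefore $\psi(\cos^2\phi)v$ for a polynomial $\psi$ of degree at most $m$.

For $\phi=0$, we have $p_h(v)=v$ and $u_h(v)=0$, so $\psi(1)=1$. For $\phi>0$ and large $C$, we have $p_h(v)=0$ and $\|u_h(v)\|=\cot\phi$. In particular, $\psi(0)=0$.

It follows that $g(\phi)=\psi(\cos^2\phi)\tan\phi$ is an odd, $\pi$-periodic trigonometric polynomial of degree at most $2m$. It satisfies $|g|\le\varepsilon$ and $g'(0)=1$. Bernstein's inequality $\|g'\|_\infty\le2m\|g\|_\infty$ gives $\varepsilon\ge1/(2m)$. ∎

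## Proof of Theorem 3

By (5), $\mathcal S_{\eta h}$ is nonexpansive. Hence $\mathcal S_{\eta h}\circ(I-\eta\nabla f)$ is a contraction, with a unique fixed point $\hat x$. Following the usual loopless SVRG analysis, define

$$D(x)=\langle\nabla f(x)-\nabla f(\hat x),x-\hat x\rangle,\qquad\sigma(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(\hat x)\|^2.$$

Cocoercivity gives $\sigma(x)\le LD(x)$, and strong convexity gives $D(x)\ge\mu\|x-\hat x\|^2$. Conditionally on the past, the gradient estimate $g^j$ in (7) satisfies

$$\mathbb E\|g^j-\nabla f(\hat x)\|^2\le2\sigma(x^j)+2\sigma(\tilde x^j).$$

Let $\Psi_j=\|x^j-\hat x\|^2+4n\eta^2\sigma(\tilde x^j)$. Nonexpansiveness and $\eta=1/(6L)$ give, again conditionally,

$$\begin{aligned}
\mathbb E\Psi_{j+1}&\le\|x^j-\hat x\|^2-2\eta D(x^j)+6\eta^2\sigma(x^j)+(4n-2)\eta^2\sigma(\tilde x^j)\\
&\le(1-\eta\mu)\|x^j-\hat x\|^2+\Big(1-\frac1{2n}\Big)4n\eta^2\sigma(\tilde x^j).
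\end{aligned}$$

Since $\Psi_0\le(1+n/9)\|x^0-\hat x\|^2$, the rate follows.

Finally, apply (6) to $\eta h$ with $v=\hat x-\eta\nabla f(\hat x)$ and $v'=x^*-\eta\nabla f(x^*)$. We have $p_{\eta h}(v')=x^*$ and $\|u_{\eta h}(v')\|\le\eta\|u^*\|$. Cancelling $\|\hat x-x^*\|^2$ from both sides gives

$$\eta\mu\|\hat x-x^*\|^2\le\eta D(x^*)\le\frac{\eta^2\sin^2\alpha}{4}\|u^*\|^2.$$

The bias bound follows from $\sin\alpha\le\pi/(2m)$. ∎
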